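\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{The Throughput Cost of Age-Optimal Updates in Multihop Networks with Exponential Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multihop network with independent exponential transmission times, the preemptive Last Generated First Served (LGFS) policy is known to minimize the age-of-information at all nodes. We ask whether a network can attain these minimum ages and also deliver the whole update stream to every node. We assume stationary ergodic arrivals, unlimited storage, and no coding. We prove that both goals can be met if and only if every cut has room for the stream together with the duplicates that age-optimality forces across it. The two goals are compatible up to the broadcast capacity, for all link rates, exactly when the network is a reducible flow graph. In any network of $N$ nodes they are compatible up to a fraction $1/(1+\sqrt{N/2})$ of the capacity. This fraction is asymptotically the best possible, and its order is the best possible even for Poisson arrivals. Finally, when the stream uses a fraction $\rho<1$ of the capacity, the worst-case factor by which delivering all of it raises the average age is exactly $1/(1-\rho)$.
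\end{abstract}

\section{Introduction}
Many update streams serve two purposes at once. A trader needs the latest quote, while the archive behind the same feed needs every quote. News feeds, sensor logs, and replicated databases face the same pair of demands. The first demand is measured by the \emph{age-of-information}, or \emph{age} \cite{kaul}, which at time $t$ equals $t$ minus the generation time of the freshest packet received. The second is measured by throughput.

In a single hop with identical exponential servers, the two demands do not conflict. Bedewy, Sun, and Shroff \cite{single} showed that, with an infinite buffer, the preemptive Last Generated First Served (LGFS) policy is optimal for age, throughput, and mean delay together. In \cite{source} they proved that preemptive LGFS minimizes the age processes at all nodes of an arbitrary multihop network with exponential links, in the sense of stochastic ordering. The journal version \cite[Remark 2]{journal} notes that old packets may be stored and sent when links become idle, but it does not determine how many of them get through. Other studies treat the tradeoff between age and delay in queueing systems \cite{talak}, and age minimization for periodic batches sent to one receiver under a throughput requirement \cite{liu}.

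Throughput alone is well understood. By Edmonds' theorem \cite{edmonds}, a stream can be broadcast at the rate of the minimum cut. Massouli\'e et al.\ \cite{massoulie} showed that forwarding a random packet that the receiver lacks supports every smaller rate. Sinha et al.\ \cite{sinha} achieved the capacity of acyclic networks with in-order delivery, and showed that in-order delivery can lose throughput when there are cycles. Rules that favor the latest packet were analyzed for fully connected peers with upload constraints in \cite{sanghavi,bonald}.

In this paper, we study both demands in the network model of \cite{source}, with exponential links, stationary ergodic arrivals, unlimited storage, and no coding. Age-optimality dictates what a link must send whenever its origin is fresher than its destination. It can therefore force one packet across a cut several times, although a single copy would be enough for delivery. We determine the cost of these copies. Our contributions are as follows:
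\begin{itemize}
\item We give a necessary and sufficient cut condition for the existence of an age-optimal policy that delivers the whole stream to all nodes (Theorem \ref{thm1}). When the condition holds, the age processes of preemptive LGFS can be retained exactly.
\item We identify the topologies in which age-optimality costs no throughput, whatever the link rates. They are the reducible flow graphs known from compiler theory, and a local version of LGFS suffices in them (Theorem \ref{thm2}).
\item We show that age-optimal policies can always carry a fraction $1/(1+\sqrt{N/2})$ of the capacity of an $N$-node network, and that no fraction beyond $(1+o(1))\sqrt{2/N}$ can be guaranteed. For Poisson arrivals, the guaranteed fraction is still of order $N^{-1/2}$ (Theorem \ref{thm3}).
\item We show that the conflict persists when the ages need only be near-optimal. At load $\rho<1$, the whole stream can be delivered with all average ages within a factor $1/(1-\rho)$ of the optimum. No smaller factor holds for all networks, even with Poisson arrivals (Theorem \ref{thm4}).
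\end{itemize}

\section{Model and Formulation}
\subsection{Notations and Definitions}
Let $\mathcal{G}(\V,\mathcal{L})$ be a directed graph with $N\ge2$ nodes and no self-loops, in which every node is reachable from node $0$. A \emph{cut} is a nonempty set $S\subseteq\V\setminus\{0\}$. Link $(i,j)$ \emph{enters} $S$ if $i\notin S$ and $j\in S$. We write $x^+=\max\{x,0\}$.

\begin{definition}\textbf{Reducible Graph:} \cite{hecht}
Node $j$ \emph{dominates} node $i$ if every path from $0$ to $i$ contains $j$. Link $(i,j)$ is a \emph{back link} if $j$ dominates $i$, and a \emph{forward link} otherwise. The graph is \emph{reducible} if its forward links contain no directed cycle.
\end{definition}

Acyclic graphs and bidirectional trees are reducible. A bidirectional triangle is not.

\begin{definition}\textbf{Branching:}
Let $0\in A\subseteq\V$. An \emph{$A$-branching} is a set of links that contains exactly one link into each node outside $A$, no link into a node of $A$, and a path from $A$ to every node.
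\end{definition}

\subsection{Network Model}
Transmission times on link $(i,j)$ are exponential with rate $\mu_{ij}>0$, independently across links and time. Since they are memoryless, we may give each link an independent Poisson clock of rate $\mu_{ij}$. At each \emph{tick} of the clock, the packet in transmission, if there is one, is delivered. Let $c(S)$ be the total rate of the links entering $S$. The \emph{broadcast capacity} is
\[
\lambda^*=\min_{S} c(S),
\]
where the minimum is over all cuts.

Packet $k$ is generated at time $s_k$ and arrives at the gateway node $0$ at time $a_k\ge s_k$, possibly out of order. We index the packets so that $\cdots<s_0\le0<s_1<s_2<\cdots$. The times $s_k$, marked by the delays $a_k-s_k$, form a stationary ergodic point process of rate $\lambda\in(0,\infty)$ that is independent of the clocks. We assume that the stationary age at the gateway has finite mean. By \emph{Poisson arrivals} we mean that the $s_k$ form a Poisson process and $a_k=s_k$.

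The system starts empty at time $0$ and handles the packets with $k\ge1$. Each node keeps every packet it receives. Packets are forwarded without coding.

\subsection{Scheduling Policy}
A policy $\pi$ chooses, at each time and for each link $(i,j)$, a packet held by node $i$ to be transmitted, or none. Policies are causal. They may be preemptive, randomized, and centralized. Let $U_{j,\pi}(t)$ be the largest generation time among the packets held by node $j$ at time $t$, or $0$ if it holds none.

A policy is \textbf{fresh-first} if link $(i,j)$ transmits the freshest packet of node $i$ whenever $U_{i,\pi}>U_{j,\pi}$. Preemptive LGFS is fresh-first. So is \textbf{useful-LGFS}, in which link $(i,j)$ transmits the freshest packet that $i$ holds and $j$ lacks. The latter is the ``latest useful'' rule of \cite{bonald}.

We run the arrivals and the clocks over the whole real line. Let $U_j^*(t)$ be the largest $s_k$ such that $a_k\le t$ and the links of some path from $0$ to $j$ tick in order during $(a_k,t]$. On every sample path,
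\begin{equation}\label{path}
U_{j,\pi}(t)\le (U_j^*(t))^+,
\end{equation}
with equality for fresh-first policies. This follows by induction over the ticks, and is the sample-path form of \cite[Theorem 1]{source}. In particular, every fresh-first policy minimizes the age processes in stochastic order.

\subsection{Performance Metric}
The age at node $j$ is $\Delta_{j,\pi}(t)=t-U_{j,\pi}(t)$, and its average is
\[
\bar\Delta_{j,\pi}=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta_{j,\pi}(t)\,dt .
\]
By \eqref{path} and monotone convergence, the minimum of $\bar\Delta_{j,\pi}$ over $\pi$ is $\Delta_j^*=\E[t-U_j^*(t)]$.

Let $W_j(t)$ be the smallest $x\ge0$ such that the links of some path from $0$ to $j$ tick in order during $[t-x,t]$. It depends only on the clocks and has finite mean. Since $U_j^*(t)=U_0^*(t-W_j(t))$ almost surely,
\begin{equation}\label{fpp}
\Delta_j^*=\Delta_0^*+\E[W_j(0)]<\infty .
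\end{equation}
This is the first-passage representation of age; see \cite{maranzatto}.

Let $R_j(t)$ be the number of distinct packets held by node $j$ at time $t$.

\begin{definition}
A policy is \textbf{age-optimal} if $\bar\Delta_{j,\pi}=\Delta_j^*$ for all $j$. It is \textbf{complete} if $R_j(t)/t\to\lambda$ almost surely for all $j$.
\end{definition}

A complete policy exists if and only if $\lambda\le\lambda^*$. Necessity follows by counting the ticks that enter a cut, and sufficiency from Lemma \ref{deliver} below. We ask when a policy can be both complete and age-optimal.

\section{Age and Throughput Results}
We first give an exact answer for each network. We then find the topologies without a conflict, the largest possible loss of throughput, and the largest possible loss of age.

\subsection{An Exact Cut Condition}
A tick of link $(i,j)$ at time $t$ \emph{offers} packet $k$ if $U_i^*(t^-)=s_k$. The tick is \emph{fresh} if $U_i^*(t^-)>U_j^*(t^-)$, and \emph{spare} otherwise. These notions do not depend on the policy.

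The \emph{footprint} $A_k$ of packet $k$ consists of node $0$ and the nodes to which $k$ is offered on a fresh tick. Let $M_k(S)$ be the number of fresh ticks that offer $k$ on links entering $S$. Each node is offered $k$ on at most one fresh tick, and $A_k$ meets $S$ if and only if $M_k(S)\ge1$.

Write $\Prob^0$ and $\E^0$ for the Palm law of a typical packet, indexed by $0$ \cite{baccelli}. Define
\begin{align*}
d(S)&=\lambda\,\E^0[(M_0(S)-1)^+],\\
m(S)&=\lambda\,\Prob^0\{A_0\cap S=\emptyset\},\\
f_{ij}&=\mu_{ij}\,\Prob\{U_j^*(0)\ge U_i^*(0)\}.
\end{align*}
Thus $d(S)$ is the rate of forced duplicates entering $S$, $m(S)$ is the rate of packets whose footprints miss $S$, and $f_{ij}$ is the rate of spare ticks on $(i,j)$. Let $f(S)$ be the sum of $f_{ij}$ over the links entering $S$. The fresh ticks entering $S$ have rate $\lambda\E^0[M_0(S)]=\lambda-m(S)+d(S)$. Hence
\begin{equation}\label{identity}
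c(S)-\lambda-d(S)=f(S)-m(S).
\end{equation}

\begin{theorem}\label{thm1}
In the model of Section II, the following are equivalent.
\begin{enumerate}
\item[(a)] Some policy is complete and age-optimal.
\item[(b)] For every cut $S$,
\begin{equation}\label{cut}
\lambda+d(S)\le c(S).
\end{equation}
\item[(c)] Some fresh-first policy is complete and, almost surely, delivers every packet to every node.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Theorem \ref{thm1} shows that the forced duplicates are the only obstacle. It also shows that asking for minimum average ages is no easier than asking for stochastically minimal age processes.

The policy in (c) is Algorithm \ref{alg}. It uses weights $\lambda_{A,B}\ge0$, indexed by footprints $A$ and $A$-branchings $B$. They sum over $B$ to $\lambda_A=\lambda\Prob^0\{A_0=A\}$, and the weights of the branchings that contain $(i,j)$ sum to at most $f_{ij}$. Appendix \ref{appA} shows that such weights exist under \eqref{cut}.

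\begin{algo}[Fresh-first forwarding with repair]\label{alg}\leavevmode
\begin{enumerate}
\item While $U_i>U_j$, link $(i,j)$ transmits the freshest packet of node $i$.
\item Once packet $k$ has arrived and $U_j\ge s_k$ at all nodes, its footprint $A$ is known. The packet is then released into class $(A,B)$ with probability $\lambda_{A,B}/\lambda_A$.
\item Each spare tick of $(i,j)$ is assigned in advance to a class $(A,B)$ with $(i,j)\in B$, with probability $\lambda_{A,B}/f_{ij}$. On the ticks of a class, its packets travel along $B$ in their order of release.
\end{enumerate}
\end{algo}

\subsection{Topologies without a Conflict}
\begin{theorem}\label{thm2}\leavevmode
\begin{enumerate}
\item[(a)] If $\mathcal G$ is reducible, then useful-LGFS is complete and age-optimal for all link rates and all arrival processes of Section II with $\lambda\le\lambda^*$.
\item[(b)] If $\mathcal G$ is not reducible, then there are link rates and a rate $\lambda<\lambda^*$ such that, with Poisson arrivals, no complete policy is age-optimal.
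\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Thus the single-hop compatibility of age and throughput found in \cite{single} extends to reducible graphs and to no others. The conflict comes from cycles that can be entered at two different nodes.

\subsection{The Worst-Case Loss of Throughput}
Let $\theta_N=1/(1+\sqrt{N/2})$.

\begin{theorem}\label{thm3}\leavevmode
\begin{enumerate}
\item[(a)] For every $N$-node network and every arrival process of Section II with $\lambda\le\theta_N\lambda^*$, some policy is complete and age-optimal.
\item[(b)] Fix $\epsilon>0$. For all large $N$, there is an $N$-node network with $\lambda^*=1$ such that, for each $\lambda\in[(1+\epsilon)\sqrt{2/N},1]$, some periodic arrival process of rate $\lambda$ admits no complete age-optimal policy.
\item[(c)] For all large $N$, there is an $N$-node network with $\lambda^*=1$ such that Poisson arrivals of any rate $\lambda\in[3/\sqrt N,1]$ admit no complete age-optimal policy.
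\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

By (a) and (b), the fraction of capacity that can be guaranteed under age-optimality is $(1+o(1))\sqrt{2/N}$. Parts (b) and (c) cover useful-LGFS, since it is fresh-first. Sending the latest useful packet can therefore fail at a vanishing load, whereas sending a random useful packet supports every load below one \cite{massoulie}.

\subsection{The Worst-Case Loss of Age}
We now require completeness and ask how close the ages can stay to their minima.

\begin{theorem}\label{thm4}
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] For every network and every arrival process of Section II with $\lambda\le\rho\lambda^*$, some complete policy $\pi$ satisfies
\[
\bar\Delta_{j,\pi}\le\Delta_0^*+\frac{\Delta_j^*-\Delta_0^*}{1-\rho}\le\frac{\Delta_j^*}{1-\rho}
\quad\text{for all } j.
\]
\item[(b)] For every $\epsilon>0$, there is a network such that, with Poisson arrivals of rate $\rho\lambda^*$, every complete policy $\pi$ satisfies
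\[
\bar\Delta_{j,\pi}\ge\frac{(1-\epsilon)\Delta_j^*}{1-\rho}\quad\text{for some } j.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

The policy in (a) simply splits each link between freshness and delivery. A packet sent for one purpose usually helps the other as well, so one might expect a joint design to have a better guarantee. Part (b) shows that it does not, at any load. The size of the network in (b) depends on $\rho$ and $\epsilon$.

\section{Numerical Results}
We evaluate \eqref{cut} exactly on a three-node graph that is not reducible. Links $(0,1)$ and $(0,2)$ have rate $1/2$, and links $(1,2)$ and $(2,1)$ have rate $\eta\ge1/2$. Then $\lambda^*=1$. Arrivals are Poisson.

The cuts $\{1\}$ and $\{2\}$ have no duplicates. A packet enters $S=\{1,2\}$ twice exactly when two races are won. First, one of the gateway links must tick before the next arrival. Second, the other gateway link must tick before both the next arrival and the cross link from the node that received the packet. Hence
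\[
d(S)=\lambda\cdot\frac{1}{1+\lambda}\cdot\frac{1/2}{1/2+\eta+\lambda}.
\]
Solving $\lambda+d(S)=1$ gives the largest rate at which a complete policy can be age-optimal:
\begin{center}
\begin{tabular}{c|cccc}
$\eta$ & $0.5$ & $1$ & $2$ & $5$\\\hline
largest $\lambda$ & $0.876$ & $0.901$ & $0.930$ & $0.962$
\end{tabular}
\end{center}
Faster cross links reduce the loss, but no finite rate removes it.

\section{Conclusion}
For multihop networks with exponential links and stationary ergodic arrivals, we determined when minimum age is compatible with complete delivery, and how much either goal can cost the other. Some questions remain. Algorithm \ref{alg} is centralized, and we do not know whether a local policy works whenever \eqref{cut} holds. We have not bounded the delay of the repaired packets. For Poisson arrivals, Theorem \ref{thm3} gives the order of the guaranteed fraction but not its constant.

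\appendices
\section{Proof of Theorem \ref{thm1}}\label{appA}
A counting process $X$ has \emph{rate} $x$ if $X(t)/t\to x$. The arrivals are ergodic and the clocks are mixing, so they are jointly ergodic. Every stationary class of ticks or packets therefore has an almost sure rate equal to its intensity. Shifting each packet by a finite stationary delay does not change this rate.

\begin{lemma}\label{count}
Let $X,Y,R$ be counting processes. Suppose that $X$ has rate $x$, that $Y$ has unit jumps and rate $y\ge x$, and that $R$ increases at every jump time $t$ of $Y$ with $R(t^-)<X(t^-)$. Then $\liminf R(t)/t\ge x$.
\end{lemma}
\begin{proof}
Let $u$ be the last jump time of $Y$ in $(0,t]$ with $R(u^-)\ge X(u^-)$, or $0$ if there is none. Then
\[
R(t)\ge X(u^-)+Y(t)-Y(u)\ge xu+y(t-u)-o(t),
\]
where the error is uniform in $u\le t$. The right side is at least $xt-o(t)$.
\end{proof}

We use Edmonds' theorem in the following form \cite{edmonds}. Let $A^1,\dots,A^p$ be node sets containing $0$ in a directed multigraph. There are link-disjoint sets $B^1,\dots,B^p$, with $B^l$ an $A^l$-branching, if and only if every cut $S$ is entered by at least $|\{l:A^l\cap S=\emptyset\}|$ links.

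\begin{lemma}\label{deliver}
Suppose that packets are released over time, each with a set $A\ni0$ of nodes that already hold it. Each set $A$ that occurs does so at a rate $\lambda_A>0$. Suppose that each link $e$ has reserved ticks of rate $y_e$, and knows at all times whether a tick would be reserved. If
\begin{equation}\label{edm}
\sum_{e\text{ enters }S}y_e\ \ge\sum_{A:\,A\cap S=\emptyset}\lambda_A\quad\text{for every cut }S,
\end{equation}
then a causal rule that uses only reserved ticks brings every released packet to every node, at total rate $\sum_A\lambda_A$.
\end{lemma}
\begin{proof}
For an integer $p$, take $\lfloor p\lambda_A\rfloor$ copies of each $A$ and $\lceil py_e\rceil$ parallel copies of each $e$. Edmonds' theorem applies by \eqref{edm}. Divide the multiplicities of the resulting branchings by $p$, and take a limit point as $p\to\infty$. This gives weights $\lambda_{A,B}\ge0$ with
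\[
\sum_B\lambda_{A,B}=\lambda_A,\qquad \sum_{(A,B):\,e\in B}\lambda_{A,B}\le y_e .
\]
Independently assign each packet with set $A$ to class $(A,B)$ with probability $\lambda_{A,B}/\lambda_A$. Independently assign each reserved tick of $e$ to a class $(A,B)$ with $e\in B$, with probability $\lambda_{A,B}/y_e$. The assignment of a link's next reserved tick is drawn in advance.

A class of positive weight is released at rate $\lambda_{A,B}$, and it receives ticks at the same rate on each link of $B$. Forward its packets along $B$ in order of release. Applying Lemma \ref{count} link by link shows that the class reaches each node at rate $\lambda_{A,B}$. Since the order is preserved, every packet of the class reaches every node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{(b) implies (c).} Use a fresh-first policy. Release packet $k$ once it has arrived and $U_j\ge s_k$ for all $j$. No later fresh tick offers $k$, so $A_k$ is known at that time, and the nodes of $A_k$ hold the packet. Packets with footprint $A$ are released at rate $\lambda_A$.

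Reserve the spare ticks. Only finitely many ticks after time $0$ offer a packet $k\le0$, and we ignore them. By \eqref{identity}, condition \eqref{cut} says that $f(S)\ge m(S)$, which is \eqref{edm} with $y_{ij}=f_{ij}$. Lemma \ref{deliver} now gives (c).

\emph{(c) implies (a).} This follows from the equality in \eqref{path}.

\emph{(a) implies (b).} Let $\pi$ be complete and age-optimal, and let $P$ be a fresh-first policy on the same clocks. By \eqref{path} and age-optimality,
\begin{equation}\label{gap}
0\le\sum_j\E\int_0^{T+1}\big(\Delta_{j,\pi}(t)-\Delta_{j,P}(t)\big)\,dt=o(T).
\end{equation}
Call a fresh tick \emph{wasted} if $\pi$ does not deliver the offered packet on it. Let $Z(T)$ be the number of wasted ticks in $(0,T]$. We claim that $\E Z(T)=o(T)$.

Ticks that offer a packet $k\le1$ contribute $o(T)$ to this expectation. Consider a wasted tick on $(i,j)$ that offers $k\ge2$. Just before it, \eqref{path} gives $U_{j,\pi}\le s_{k-1}$ and $U_{i,\pi}\le s_k$. Since packet $k$ is not delivered, $U_{j,\pi}\le s_{k-1}$ until the next tick into $j$, while $U_{j,P}=s_k$. The tick therefore adds at least
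\[
\xi=(s_k-s_{k-1})\min\{1,\text{time to the next tick into }j\}
\]
to the integral for node $j$ in \eqref{gap}. Different ticks into $j$ contribute on disjoint intervals. Hence, for each $\delta>0$, the expected number of such wasted ticks with $\xi\ge\delta$ is $o(T)$. The mark $\xi$ is stationary and positive, so the intensity of all ticks with $\xi<\delta$ tends to $0$ as $\delta\to0$. This proves the claim.

Fix a cut $S$ and a node $j\in S$. Call a fresh tick entering $S$ \emph{repeated} if an earlier fresh tick entering $S$ offered the same packet. Repeated ticks have intensity $d(S)$.

Every packet held by $j$ was delivered on a tick entering $S$. If that tick was fresh and not wasted, charge the packet to the first fresh tick that offered it to $S$, which is not repeated. Otherwise, charge it to the spare or wasted tick that carried it. Taking expectations gives
\[
\E R_j(T)\le(c(S)-d(S))T+\E Z(T).
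\]
By completeness and Fatou's lemma, $\liminf\E R_j(T)/T\ge\lambda$. This proves \eqref{cut}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appB}
\begin{proof}[Proof of (a)]
Useful-LGFS is fresh-first, so it is age-optimal. Fix $j\ne0$, and let $D_j$ be the cut formed by the nodes that $j$ dominates. Suppose that $(i,v)$ enters $D_j$. Some path from $0$ to $i$ avoids $j$, and its extension to $v$ must contain $j$, so $v=j$. Thus the links entering $D_j$ are exactly the forward links into $j$. Their total rate is $c(D_j)\ge\lambda$.

We show that $R_j$ has rate $\lambda$ by induction along a topological order of the forward links. This holds for $j=0$. For $j\ne0$, let $X$ be the minimum of $R_i$ over the forward links $(i,j)$, and let $Y$ count the ticks of these links. When $R_j<X$, the origin of each such link holds a packet that $j$ lacks, so a tick increases $R_j$. Lemma \ref{count} and the bound $R_j\le R_0$ complete the induction.
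\end{proof}

\begin{proof}[Proof of (b)]
Let $C$ be a directed cycle of forward links. It avoids node $0$, because all links into $0$ are back links. Let $O$ be the set of nodes reachable from $0$ without visiting $C$, and put $S=\V\setminus O$. Every link entering $S$ ends on $C$.

These links have at least two different destinations $b$ and $b'$. Indeed, a single destination would dominate all of $C$, and the link of $C$ into it would be a back link.

Give the links entering $S$ equal rates with sum $1$, and give all other links rate $1$. Then $c(S)=1$. We check that every cut $S'$ has $c(S')\ge1$.
\begin{itemize}
\item If $S'$ meets $O$, a unit-rate link within $O$ enters it.
\item If $C\subseteq S'\subseteq S$, all links entering $S$ enter $S'$.
\item Otherwise $S'\subseteq S$ omits a node of $C$. Every node of $S$ is reachable from that node within $S$, so a unit-rate link enters $S'$.
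\end{itemize}
Hence $\lambda^*=1$.

Choose paths from $0$ to $b$ and from $0$ to $b'$ whose other nodes lie in $O$. Consider the unit interval after a Poisson arrival. Suppose that it contains no arrival, and that its only ticks are those of the first path in order, followed by those of the second path in order. The packet then enters $S$ on two fresh ticks. This event has probability $qe^{-\lambda}$, where $q>0$ does not depend on $\lambda$. So $d(S)\ge q\lambda e^{-\lambda}$, and \eqref{cut} fails for $\lambda<1$ sufficiently close to $1$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appC}
Part (a) rests on the following lemma, which bounds the share of any cut that duplicates can take.

\begin{lemma}\label{dup}
Every cut satisfies $d(S)\le(1-\theta_N)c(S)$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_N$. Condition on the arrivals and fix a packet $k$. For $j\in S$, let $E_j$ be the set of links that enter $S$ at $j$, and let $K_j$ be the number of ticks on $E_j$ that offer $k$. Put
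\[
K=\sum_{j\in S}K_j,\qquad H=|\{j\in S:K_j\ge1\}|.
\]
Then $M_k(S)\le H$. Each tick offers exactly one packet, so $c(S)=\lambda\E^0[K]$. It therefore suffices to prove
\begin{equation}\label{goal}
\E[(H-1)^+]\le(1-\theta)\E[K].
\end{equation}

\emph{Step 1: Conditioning.} Let $\tau_v$ and $\sigma_v$ be the first times at which $U_v^*\ge s_k$ and $U_v^*\ge s_{k+1}$, respectively. A tick of $(i,j)$ offers $k$ exactly when it lies in the \emph{window} $(\tau_i,\sigma_i)$. Call a tick of $(i,j)$ \emph{early} if it precedes $\sigma_i$.

The times $\sigma_v$ can be found by Dijkstra's algorithm. Once $\sigma_i$ is settled, we inspect the first tick after $\sigma_i$ on each link leaving $i$. No early tick is ever inspected. Hence, given all $\sigma_v$, the early ticks form independent Poisson processes with their original rates.

The time $\tau_0$ is fixed by the arrivals. For $j\ne0$,
\begin{equation}\label{rec}
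\tau_j=\min\Big\{\sigma_j,\ \min_{(i,j)\in\mathcal L}e_{ij}(\tau_i)\Big\},
\end{equation}
where $e_{ij}(t)$ is the first early tick of $(i,j)$ after $t$, or $\infty$ if there is none. Since $e_{ij}(t)>t$, these equations have a unique solution, obtained in increasing order of time.

We use two properties of \eqref{rec}. Erasing early ticks can only increase the $\tau_v$, and so can only shrink the windows. If none of the erased ticks lies in its shrunken window, then restoring them leaves the solution unchanged.

From now on, we condition on all $\sigma_v$ and on the early ticks of the links that do not enter $S$.

\emph{Step 2: Exposures.} Let $\tau^{(j)}$ solve \eqref{rec} after the early ticks of $E_j$ are erased. Let $\tau^{(S)}$ solve it after the early ticks of all links entering $S$ are erased. Define
\begin{align*}
b_j&=\sum_{(i,j)\in E_j}\mu_{ij}\big(\sigma_i-\tau_i^{(j)}\big),\\
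x_j&=\sum_{(i,j)\in E_j}\mu_{ij}\big(\sigma_i-\tau_i^{(S)}\big),\qquad x=\sum_{j\in S}x_j .
\end{align*}
Under our conditioning, the $x_j$ are constants.

The windows given by $\tau^{(j)}$ are independent of the early ticks of $E_j$. So the number of these ticks inside those windows is Poisson with mean $b_j$, given $b_j$. By Step 1, this number is at most $K_j$, and it is zero only if $K_j=0$. Therefore
\begin{equation}\label{kj}
\Prob\{K_j\ge1\}=\E[1-e^{-b_j}],\qquad \E[K_j]\ge\E[b_j].
\end{equation}
The same argument with $\tau^{(S)}$ gives
\[
q:=\Prob\{H\ge1\}=1-e^{-x}.
\]
Finally, with probability $e^{-(x-x_j)}\ge1-q$, no tick of any $E_l$ with $l\ne j$ lies in its $\tau^{(S)}$-window. On that event, $\tau^{(j)}=\tau^{(S)}$ and $b_j=x_j$.

\emph{Step 3: The estimate.} For $b\ge0$, let $\psi(b)=1-e^{-b}-(1-\theta)b$. Its maximum is
\[
\gamma=\theta+(1-\theta)\ln(1-\theta)=\sum_{l\ge2}\frac{\theta^l}{l(l-1)}\le\frac{\theta^2}{2(1-\theta)}.
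\]
Since $\theta/(1-\theta)=\sqrt{2/N}$, we get $N\gamma\le1-\theta$. Also, $be^b\ge e^b-1$ implies $\psi(b)e^b\le\theta(e^b-1)$. The last observation of Step 2 now gives
\[
\E[\psi(b_j)]\le\gamma q+\psi(x_j)e^{x_j-x}\le\gamma q+\theta e^{-x}(e^{x_j}-1).
\]
Sum over $j\in S$, and use $\sum_j(e^{x_j}-1)\le e^x-1$. This yields
\[
\sum_{j\in S}\E[\psi(b_j)]\le(N\gamma+\theta)q\le q .
\]
By \eqref{kj}, the left side is at least $\E[H]-(1-\theta)\E[K]$. Since $\E[(H-1)^+]=\E[H]-q$, we obtain \eqref{goal}.
\end{proof}

\begin{proof}[Proof of (a)]
For every cut, $\lambda\le\theta_Nc(S)$. Adding the bound of Lemma \ref{dup} gives \eqref{cut}.
\end{proof}

The remaining parts use one building block. An \emph{$(n,\ell)$-loop} attached to a node $u$ consists of nodes $v_1,\dots,v_n,w_0,\dots,w_\ell$ and the following links:
\begin{itemize}
\item \emph{entry links} $(u,v_i)$ of rate $1/n$, for all $i$;
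\item unit-rate links $(v_i,w_0)$ and $(w_\ell,v_i)$, for all $i$;
\item a unit-rate path $w_0\to w_1\to\cdots\to w_\ell$.
\end{itemize}
Let $S$ be the set of loop nodes. Then $c(S)=1$. The unit-rate links make $S$ strongly connected, so every cut $S'\subseteq S$ has $c(S')\ge1$.

Let $\Gamma$ be a sum of $\ell$ independent unit exponentials. The links of a path of $\ell$ unit-rate links tick in order within a given interval of length $y$ with probability $\Prob\{\Gamma\le y\}$. We will use
\begin{equation}\label{tail}
\Prob\{\Gamma\le\ell/2\}\le e^{\ell/2}\,\E[e^{-\Gamma}]=e^{\ell/2}2^{-\ell}\le e^{-\ell/6}.
\end{equation}

\begin{lemma}\label{loop}
Suppose that a loop is attached to $u$ and has no other links. Let $\kappa$ be the rate at which $U_u^*$ increases, and let $Y$ be the stationary time since its last increase. Then
\begin{align*}
m(S)&\ge\lambda-\kappa,\\
f(S)&\le\E[Y]/n+\Prob\{Y>\ell/2\}+e^{-\ell/6}.
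\end{align*}
\end{lemma}
\begin{proof}
A packet is offered to $S$ only if its generation time is at some point the value of $U_u^*$. This gives the first bound.

For the second, $f(S)=\Prob\{U_{v_1}^*(0)\ge U_u^*(0)\}$ by symmetry. This event requires that, during $[-Y,0]$, either $(u,v_1)$ ticks or the path from $w_0$ to $w_\ell$ ticks in order. The variable $Y$ is independent of these clocks. A union bound and \eqref{tail} finish the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Attach a loop to $u=0$, with $\ell=\lceil N^{2/3}\rceil$ and $n=N-\ell-2$. Then $\lambda^*=1$. Generate packets at spacing $1/\lambda$. Delay every second packet so that it arrives together with its successor, and choose the phase of this pattern uniformly.

Here $\kappa=\lambda/2$, and $Y$ is uniform on $[0,2/\lambda]$. For large $N$, we have $2/\lambda\le\sqrt{2N}\le\ell/2$. Lemma \ref{loop} gives $m(S)\ge\lambda/2$ and
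\[
f(S)\le\frac1{\lambda n}+e^{-\ell/6}\le\frac\lambda2\cdot\frac{N}{(1+\epsilon)^2n}+e^{-\ell/6}.
\]
Since $n/N\to1$, this is less than $\lambda/2$ for large $N$, uniformly in the stated range of $\lambda$. By \eqref{identity}, condition \eqref{cut} fails.
\end{proof}

For Poisson arrivals, we use a network $\mathcal H(n,\ell,\nu)$. It has a \emph{shortcut} $(0,u)$ of rate $\nu$, a unit-rate \emph{supply path} $0\to p_1\to\cdots\to p_\ell\to u$, and an $(n,\ell)$-loop attached to $u$. A cut that is not contained in the loop is entered by a link of the supply path. Hence $\lambda^*=1$.

Let $X_1$ be the time since the last tick of the shortcut, and let $X_2$ be the gateway age at that tick. These are exponential with rates $\nu$ and $\lambda$, and
\begin{equation}\label{hub}
Y\le t-U_u^*(t)\le X_1+X_2 .
\end{equation}

\begin{proof}[Proof of (c)]
Take $\mathcal H(n,\ell,\nu)$ with $\nu=N^{-1/2}$, $\ell=\lceil N^{2/3}\rceil$, and $n=N-2\ell-3$. The event $U_{p_\ell}^*>U_u^*$ requires the path from $0$ to $p_\ell$ to have ticked in order since the last tick of the shortcut. Therefore
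\[
\kappa\le\nu+\Prob\{\Gamma\le X_1\}=\nu+(1+\nu)^{-\ell}=(1+o(1))\nu .
\]
For $\lambda\ge3\nu$, \eqref{hub} gives $\E[Y]\le4/(3\nu)$ and $\Prob\{Y>\ell/2\}\le2e^{-\nu\ell/4}=o(\nu)$. By Lemma \ref{loop},
\[
m(S)\ge(2-o(1))\nu,\qquad f(S)\le(4/3+o(1))\nu,
\]
uniformly in $\lambda$. So \eqref{cut} fails for large $N$.
\end{proof}

\section{Proof of Theorem \ref{thm4}}\label{appD}
\begin{proof}[Proof of (a)]
Reserve each tick independently with probability $\rho$, drawing the choice in advance. Release each packet on arrival with $A=\{0\}$. Since $\rho c(S)\ge\lambda$ for every cut, Lemma \ref{deliver} makes the policy complete.

On the other ticks, each link delivers the freshest packet of its origin. These ticks form independent Poisson clocks of rates $(1-\rho)\mu_{ij}$. The ages are therefore at most those of a fresh-first policy with these rates. Slowing all clocks by the factor $1-\rho$ divides $\E[W_j(0)]$ by $1-\rho$. The claim follows from \eqref{fpp}.
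\end{proof}

\begin{proof}[Proof of (b)]
Fix an integer $r\ge1$. Take $\mathcal H(n,\ell,\nu)$ with $\ell=n^2$ and $\nu=n^{-1/2}$, where $n$ is large. For each $r$-element set $Q\subseteq\{v_1,\dots,v_n\}$, add a node $z_Q$ with a unit-rate link from each member of $Q$. We still have $\lambda^*=1$. Let the arrivals be Poisson with rate $\rho$.

\emph{Step 1: The minimum age at $z_Q$.} For each $v\in Q$, go back in time to the last tick of $(v,z_Q)$, and from there to the preceding tick of $(u,v)$. The two waits are independent exponentials with means $1$ and $n$. Choose the $v$ with the shortest second wait. The total wait then has mean $1+n/r$, and it is independent of $U_u^*$. By \eqref{hub},
\begin{equation}\label{opt}
\Delta_{z_Q}^*\le n/r+1+\sqrt n+1/\rho .
\end{equation}

\emph{Step 2: Few deliveries are young.} Let $\pi$ be complete. Put $\bar x=n/(1-\rho)$ and $\delta=e^{-\ell/6}$. For large $n$, we have $\bar x\le\ell/2$. Call a delivery \emph{young} if its packet was generated at most $\bar x$ time units earlier. All counts below are expectations over $(0,T]$.

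A young delivery on $(p_\ell,u)$ requires the path from $0$ to $p_\ell$ to have ticked in order in the preceding $\bar x$ time units. By \eqref{tail}, there are at most $\delta T$ such deliveries. Likewise, there are at most $n\delta T$ young deliveries on the links $(w_\ell,v_i)$.

A packet that is delivered young on an entry link was also delivered young to $u$. Hence young deliveries on entry links carry at most $(\nu+\delta)T$ distinct packets. By completeness and Fatou's lemma, the entry links carry at least $\rho T-o(T)$ distinct packets. They therefore make at least $(\rho-\nu-\delta)T-o(T)$ deliveries that are not young, out of $T$ ticks in total.

It follows that $v_1,\dots,v_n$ together receive at most $\beta T+o(T)$ young deliveries, where
\[
\beta=1-\rho+\nu+(n+1)\delta .
\]

\emph{Step 3: Averaging over $Q$.} Let $\phi_x(t)$ be the fraction of the nodes $v_i$ whose age at time $t$ is at most $x$. If $x\le\bar x<t$, each such node received a young delivery during $[t-x,t]$. By Step 2,
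\begin{equation}\label{phi}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\phi_x(t)\,dt\le\frac{\beta x}{n},\qquad 0\le x\le\bar x .
\end{equation}
The age at $z_Q$ is at least the smallest age in $Q$. So the fraction of sets $Q$ with $\Delta_{z_Q,\pi}(t)>x$ is at least
\[
\binom{n-n\phi_x(t)}{r}\Big/\binom nr\ \ge\ \big((1-\phi_x(t)-r/n)^+\big)^r .
\]
The right side is convex and non-increasing in $\phi_x(t)$. Integrate over $x\in[0,\bar x]$, and average over $t$ and the randomness. Jensen's inequality, Fatou's lemma, and \eqref{phi} give
\begin{align*}
\max_Q\bar\Delta_{z_Q,\pi}&\ge\int_0^{\bar x}\big((1-\beta x/n-r/n)^+\big)^r\,dx\\
&=\frac{n\,(1-r/n)^{r+1}}{\beta\,(r+1)},
\end{align*}
where the equality uses $\bar x\ge n/\beta$.

Divide this bound by the right side of \eqref{opt}. As $n\to\infty$, we have $\beta\to1-\rho$, and the quotient tends to
\[
\frac{r}{r+1}\cdot\frac1{1-\rho}.
\]
Choosing $r$ with $1/(r+1)<\epsilon$, and then $n$ large, completes the proof.
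\end{proof}

\end{document}
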